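\documentclass[pra,aps,onecolumn,notitlepage]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def \x {\mathbf{x}}
\def \z {\mathbf{z}}
\def \v {\mathbf{v}}
\def \E {\mathbb{E}}
\def \M {\mathbb{M}}
\def \cE {\mathcal{E}}
\def \cT {\mathcal{T}}
\def \cL {\mathcal{L}}
\def \cN {\mathcal{N}}
\def \X {\mathsf{X}}
\def \Tr {\mathrm{Tr}}
\def \spec {\mathrm{sp}}
\def \dg {\dagger}

\begin{document}

\title{Strong asymptotic freeness from logarithmically many random bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many random bits are needed to imitate a Haar random change of basis in dimension $n$. Mutually unbiased bases show that $O(\log n)$ bits reproduce the variance of one quadratic form. We show that $O(\log n)$ bits reproduce the whole spectrum. We construct an explicit random unitary $U$ such that, for any polynomial $f$ and any deterministic contractions $B_1,\ldots,B_r$, the operator norm and normalised trace of $f(U,B_1,\ldots,B_r)$ lie within $\epsilon$ of their values for a free Haar unitary, with probability tending to one. The construction never looks at the $B_i$, and its seed length $O_{f,\epsilon}(\log n)$ is optimal up to the constant. This derandomises the strong convergence theorems of Haagerup and Thorbj{\o}rnsen, Male, and Collins and Male. For trace estimation, it gives subspaces of dimension proportional to $n$ in which every vector is an accurate probe.
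\end{abstract}

\maketitle

\section{Introduction}

Many randomised matrix algorithms begin by writing their input in a random basis. A stochastic trace estimator then reads off diagonal entries \cite{hutch,avron}, while a sketching method keeps a block of coordinates \cite{mt}. The ideal basis is Haar distributed and takes of order $n^2$ random numbers to specify. It is natural to ask how much of this randomness is needed.

For one diagonal entry, an answer was given by Fitzsimons, Osborne, Roberts and Fitzsimons \cite{forf}. If $\x$ is drawn from a complete set of mutually unbiased bases (MUBs), then $n\,\x^\dg A\x$ estimates $\Tr(A)$ with exactly the variance of a Haar random vector, and only about $2\log_2 n$ random bits are used. Algorithms which use a whole block of the basis depend on more than a variance. Whether every vector in the block is a good probe, or whether a sketch preserves every vector of a subspace, is a question about extreme eigenvalues. For Haar and Gaussian matrices these questions have a common answer, known as strong asymptotic freeness: polynomials in the random matrix and in deterministic matrices have the traces \cite{voi91} and the operator norms \cite{ht,male,cm} predicted by free probability.

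In this work we show that this entire picture can be obtained from $O(\log n)$ random bits, the same order as a single MUB probe. Equivalently, one explicit list of polynomially many bases serves for all input matrices, in the sense that each input is put in free position by almost every basis on the list.

Earlier work saves randomness in three ways. The first is to use structured or sparse matrices. Anderson and Farrell \cite{af} obtain the correct traces from Hadamard matrices and random signed permutations, and sharp concentration inequalities \cite{bbvh,bvh} give the correct norms for sparse matrices. These models use at least $n$ bits. The second is to match the first $O(\log n)$ moments of an ideal model, using limited independence or unitary designs \cite{osp}. This costs $O(\log^2 n)$ bits, which is the best bound we know from the literature for the problem considered here. The third is to change the problem. High-dimensional representations of small random matrices converge strongly \cite{mds}, as do certain explicit permutations \cite{ow}, but these results do not treat arbitrary deterministic matrices. Wang, Lau and Zhou \cite{wlz} derandomise the inequalities of \cite{bbvh,bvh} by an algorithm which reads the matrices involved. That is not possible when, as in trace estimation, the basis must be chosen without seeing them.

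Our argument does not match $\log n$ moments. We compute moments only up to order $(\log\log n)^{3/2}$. This shows that misplaced eigenvalues are rare, but leaves room for $n^{1-o(1)}$ of them. We then show that there are none. The random matrix is a sum of a constant number of small independent terms, and a misplaced eigenvector would survive the deletion of any one term. It would therefore lie near a small subspace which is independent of that term. On small subspaces a block version of the MUB probe behaves ideally, and this leads to a contradiction.

Section \ref{sec:back} reviews unbiased bases, free independence and the results we quote. Section \ref{sec:rot} gives the construction and the main theorems, followed by their analysis. Section \ref{sec:app} applies them to trace estimation, subspace embeddings and strong convergence.

\section{Unbiased Bases and Free Independence}\label{sec:back}

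Two orthonormal bases of $\mathbb{C}^L$ are unbiased if all overlaps between them have modulus $L^{-1/2}$. The standard basis and the columns of the normalised Walsh--Hadamard matrix $F$ are an example, and they remain unbiased if the rows of $F$ are multiplied by phases. Our construction replaces these phases by Pauli matrices. On $\mathbb{C}^{2^h}$ the real Pauli matrices act by $P(w_1,w_2)e_y=(-1)^{w_2\cdot y}e_{y+w_1}$, for $w_1,w_2,y\in\mathbb{F}_2^h$. For uniform $w$ they satisfy $\E\,P(w)^\dg CP(w)=\tau(C)I$. Here and below $\tau$ is the normalised trace, $\|\cdot\|$ is the operator norm, $\|C\|_2^2=\tau(C^\dg C)$, and logarithms are to base two. A contraction is a matrix of norm at most one.

Free independence asks for more than unbiasedness. Subalgebras are free if every product of trace zero elements, with neighbouring factors taken from different subalgebras, has trace zero. We work in a $C^*$-algebra with a faithful trace $\tau$ which contains the $n\times n$ matrices $\M_n$, so that norms are determined by mixed moments. Let $s$ be a standard semicircular element free from $\M_n$. Put $\psi=\exp(2\pi iF_{\rm sc})$, where $F_{\rm sc}$ is the semicircular distribution function. Then $u=\psi(s)$ is a Haar unitary free from $\M_n$.

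Let $\cE$ be the trace preserving conditional expectation onto $\M_n$. We extend it entrywise to $k\times k$ matrices, write $\cT=\mathrm{id}_k\otimes\tau$, and identify $b\in\M_k$ with $b\otimes I$. We use four standard facts \cite{ns,ms}.
\begin{itemize}
\item[(F1)] In a larger $C^*$-algebra, $s=\ell+\ell^\dg$ with $\ell^\dg C\ell=\tau(C)1$ for $C\in\M_n$. The map $\cE$ extends to this algebra and annihilates every product $C_0\ell\cdots\ell C_i\ell^\dg\cdots\ell^\dg C_r$ with $r\ge1$ \cite{shl}.
\item[(F2)] Let $\X=A+b\otimes s$, with $A\in\M_k\otimes\M_n$ and $b\in\M_k$ Hermitian. For $z\notin\spec(\X)$, the matrices $G(z)=\cE[(\X-z)^{-1}]$ and $g(z)=\cT(G(z))$ satisfy the Dyson equation $G(z)^{-1}=A-z-bg(z)b$.
\item[(F3)] A reflection is a Hermitian unitary. If $h_1,\ldots,h_d$ are free reflections of trace zero and $d\ge3$, then $(d-1)^{-1/2}\sum_ih_i$ has the Kesten--McKay density
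\[
\frac{d(d-1)}{d^2-(d-1)y^2}\cdot\frac{\sqrt{4-y^2}}{2\pi},\qquad |y|\le2 .
\]
\item[(F4)] If $p,p'$ are free projections of traces $0<\alpha\le\beta$ with $\alpha+\beta\le1$, then the spectrum of $pp'p$ on the range of $p$ is $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(\sqrt{\beta(1-\alpha)}\pm\sqrt{\alpha(1-\beta)})^2$.
\end{itemize}

Two further tools are needed. The first is the noncommutative Khintchine inequality \cite{buch}. For independent uniform signs $\sigma_a$, an integer $q\geq1$, and matrices $X_a$ with at most $n$ rows and columns,
\begin{equation}\label{eq:nck}
\E\,\Tr\Big|\sum_a\sigma_aX_a\Big|^{2q}\le n(2q)^q\max\Big\{\Big\|\sum_aX_a^\dg X_a\Big\|,\Big\|\sum_aX_aX_a^\dg\Big\|\Big\}^q .
\end{equation}
The second is the extractor of Ben-Aroya and Ta-Shma \cite[Theorem 1.3 with $\beta=1/4$, and Proposition 2.1]{bt}. There is an absolute integer $\Gamma\ge1$ such that, for large $N$ and $\eta\ge2^{-N^{1/4}}$, there is a polynomial time map $\mathrm{Ext}(\xi,a)$ with the following properties. The input $\xi$ has $N$ bits, the seed $a$ has at most $\Gamma\log(N/\eta)$ bits, and the output has at least $N/\Gamma$ bits. Suppose that $\xi$ is uniform on a set of at least $2^{m+3N/4}$ strings, that $a$ is uniform and independent of $\xi$, and that $\phi_\xi$ are quantum states on $m$ qubits. Then the joint state of $(a,\mathrm{Ext}(\xi,a),\phi_\xi)$ is within trace distance $\eta$ of the state in which the output is replaced by an independent uniform string. Padding the seed and truncating the output preserve this guarantee.

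\section{Random Rotations}\label{sec:rot}

Until Section \ref{sec:poly} we take $n=2^m$ to be large. Put $\gamma=1/(100\Gamma)$. We call a power of two $L$ a \emph{scale} if $\gamma^{-1}\log m\le\log L\le\log^2m+1$, and associate with it
\[
\theta=L^{-\gamma},\qquad q=\lceil10m/(\gamma\log L)\rceil .
\]
For large $m$ these satisfy
\begin{equation}\label{eq:par}
\theta\le1/m,\qquad 1/L\le\theta^{24},\qquad 8q\theta\le1,\qquad\theta^q\le n^{-10}.
\end{equation}
We write $\mathbb{C}^n=\mathbb{C}^L\otimes\mathbb{C}^{n/L}$. The projection onto the $a$th block is $\Pi_a$, and $C_{aa'}$ is the $(a,a')$ block of a matrix $C$.

A \emph{sign sequence} is a $4q$-wise independent family of uniform signs $\sigma_1,\ldots,\sigma_L$. It is generated from $4q\log L=O(m)$ bits by evaluating a random polynomial over $\mathbb{F}_L$. A \emph{Pauli sequence} is $P_a=P(\mathrm{Ext}(\xi,a))\in\M_{n/L}$, for $a=1,\ldots,L$, where $\xi$ is uniform, $N=100\Gamma m$ and $\eta=\theta^{24}/4$. The extractor seed needs at most $\Gamma(25\gamma\log L+O(1))\le\log L$ bits, so this is well defined.

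The construction has four stages, and all sequences used in it are independent.
\begin{itemize}
\item \textbf{Block probes:} A layer at scale $L$ is the orthogonal matrix $V=\big(\bigoplus_a\sigma_aP_a\big)(F\otimes I)$. We let $W=V_1V_2$ be a product of two layers.
\item \textbf{Reflections:} A reflection at scale $L$ is $R=W(\mathrm{diag}(\sigma)\otimes Z)W^\dg$, where $\sigma$ is a further sign sequence and $Z$ is a fixed diagonal sign matrix of trace zero. Thus $R^2=I$ and $\tau(R)=0$.
\item \textbf{Semicircular matrix:} Fix an integer $J\ge4$. Let $\log L_1=\lceil\log^2m\rceil$ and $\log L_2=\lceil\gamma^{-1}\log m\rceil$, with associated parameters $\theta_1$ and $\theta_2$. For $j=1,\ldots,J$, draw $R_j'$ at scale $L_1$ and $R_j''$ at scale $L_2$, and set
\begin{equation}
H_j=R_j'R_j''R_j',\qquad H=J^{-1/2}\sum_{j=1}^JH_j .
\end{equation}
\item \textbf{Rotation:} Set $U=\psi(H)$.
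\end{itemize}
If $n$ is not a power of two, we build $H$ in dimension $n'=2^{\lceil\log n\rceil}$, keep its upper left $n\times n$ corner, multiply by $\sqrt{n'/n}$, and again set $U=\psi(H)$.

The construction uses $O(J\log n)$ random bits, with an absolute implied constant. The matrix $H$ is real and symmetric. Since a layer is a fast transform of length $L$ followed by a signed permutation, $H$ can be applied to a vector in $O(Jn(\log\log n)^2)$ arithmetic operations. Table \ref{tab} compares these costs with those of other strategies.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Strategy & Guarantee & Random bits & Cost of one product\\ \hline
Haar or Gaussian \cite{ht,male,cm} & traces and norms & at least of order $n^2$ & $O(n^2)$\\
Randomised Hadamard \cite{af} & traces & $O(n\log n)$ & $O(n\log n)$\\
Entries with limited independence & traces and norms & $O(\log^2n)$ & $O(n^2)$\\
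The matrix $H$ & traces and norms & $O(\log n)$ & $O(n(\log\log n)^2)$\\ \hline
\end{tabular}
\caption{Random matrices which are approximately free from arbitrary deterministic matrices, at fixed accuracy.}\label{tab}
\end{table}

We say that an event holds \emph{with high probability} if, with $J$ and the other named parameters fixed, its failure probability tends to zero faster than every power of $1/\log n$, uniformly over the deterministic matrices involved.

\begin{theorem}\label{thm:main}
Let $f$ be a polynomial in $r+1$ noncommuting variables and their adjoints, and let $\epsilon>0$. There is a $J_0=J_0(f,\epsilon)$ such that the following holds for every fixed $J\ge J_0$. For all contractions $B=(B_1,\ldots,B_r)$ in $\M_n$, with high probability,
\[
\big|\,\|f(U,B)\|-\|f(u,B)\|\,\big|\le\epsilon,\qquad\big|\tau(f(U,B))-\tau(f(u,B))\big|\le\epsilon .
\]
The same is true with $H$ and $s$ in place of $U$ and $u$.
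\end{theorem}

The matrices $B_i$ need not converge in any sense, and outlying eigenvalues of the free model are reproduced along with the rest. Since the algebras $u^i\M_nu^{-i}$ are free, the powers of one sample $U$ put any fixed number of matrices in free position. For linear expressions the dependence on $\epsilon$ is polynomial, and does not involve the size of the coefficients.

\begin{theorem}\label{thm:lin}
There is an absolute constant $c$ with the following property. Fix $0<\epsilon\le1$, $J\ge c\epsilon^{-10}$ and $k\ge1$, and let $n$ be a power of two. For all Hermitian contractions $A\in\M_k\otimes\M_n$ and $b\in\M_k$, with high probability,
\[
\spec(A+b\otimes H)\subseteq\spec(A+b\otimes s)+[-\epsilon,\epsilon].
\]
\end{theorem}

The order $\log n$ cannot be improved. Suppose that a random unitary $U$ takes at most $S$ values, and consider $f=B_1U^\dg B_2UB_1$. Let $B_1=e_1e_1^\dg$, and let $B_2$ be a projection of rank $\lfloor n/100\rfloor$ whose range contains $Ue_1$ for the $\lfloor n/100\rfloor$ most likely values of $U$. For these values the norm of $f$ is $1$, whereas (F4) bounds the free norm by $0.04$. Accuracy $1/2$ with probability $1/2$ therefore requires $S\ge2\lfloor n/100\rfloor$, that is, $\log n-O(1)$ random bits.

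\subsection{Analysis of block probes}

We fix a scale $L$. The first lemma is an instance of the correspondence between quantum-proof extractors and matrix samplers \cite{cw}, and we include its short proof.

\begin{lemma}\label{lem:samp}
For contractions $C_1,\ldots,C_L\in\M_{n/L}$, with probability at least $1-n^{-20}$,
\[
\Big\|\frac1L\sum_a\big(P_a^\dg C_aP_a-\tau(C_a)I\big)\Big\|\le\theta^{24}.
\]
\end{lemma}

\begin{proof}
Let $D_a(w)$ be the Hermitian dilation of $P(w)^\dg C_aP(w)-\tau(C_a)I$. It has size at most $n$, norm at most $2$, and mean zero for uniform $w$. For each $\xi$ violating the inequality, let $\phi_\xi$ be a top eigenvector of $\sum_aD_a(\mathrm{Ext}(\xi,a))$. Take $\xi$ uniform among these strings. The observable $\bigoplus_{a,w}D_a(w)$ has expectation greater than $4\eta$ in the state $(a,\mathrm{Ext}(\xi,a),\phi_\xi)$, and expectation zero when the output is replaced by a uniform string. The two states are thus more than $\eta$ apart. Hence there are fewer than $2^{m+3N/4}$ such strings, a fraction at most $n^{-20}$ of the total.
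\end{proof}

Next we bound sums over a sign sequence, by decoupling and iterating Eq.~(\ref{eq:nck}) as in \cite{hp}.

\begin{lemma}\label{lem:chaos}
Let $Y,Y'$ be contractions with $n$ rows and equally many columns, at most $n$. Suppose that their block rows satisfy $\|Y_a\|,\|Y'_a\|\le\mu$. Let $C\in\M_n$ be a contraction with $\|\sum_{a'}Y_{a'}'^\dg C_{aa'}^\dg C_{aa'}Y'_{a'}\|\le\mu^2$ for every $a$. Then, with probability at least $1-2n^{-17}$, the matrix
\[
\Omega=\sum_{a\ne a'}\sigma_a\sigma_{a'}Y_a^\dg C_{aa'}Y'_{a'}
\]
has norm at most $\mu/\theta^2$. The same conclusion holds for any sum $\sum_a\sigma_aX_a$ for which the maximum in Eq.~(\ref{eq:nck}) is at most $\mu^2$.
\end{lemma}

\begin{proof}
The quantity $\Tr|\Omega|^{2q}$ has degree at most $4q$ in the signs, so its mean may be computed with independent signs. For a uniformly random set $S$ of indices we have $\Omega=4\,\E_S\Omega_S$, where
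\[
\Omega_S=\sum_{a\in S}\sigma_aY_a^\dg T_a,\qquad T_a=\sum_{a'\notin S}\sigma_{a'}C_{aa'}Y'_{a'} .
\]
The $T_a$ are the block rows of a contraction. Therefore $\sum_aT_a^\dg Y_aY_a^\dg T_a\le\mu^2$ and $\sum_aY_a^\dg T_aT_a^\dg Y_a\le\max_a\|T_a\|^2$. For $T_a$ itself, one of the two norms in Eq.~(\ref{eq:nck}) is at most $\mu^2$ by hypothesis, and the other is at most $\mu^2\|(CC^\dg)_{aa}\|\le\mu^2$. Applying Eq.~(\ref{eq:nck}) first to the signs in $S$ and then to the others gives
\[
\E\,\Tr|\Omega_S|^{2q}\le n(2q)^q\big(\mu^{2q}+Ln(2q)^q\mu^{2q}\big)\le2n^3(2q\mu)^{2q}.
\]
By convexity $\E\,\Tr|\Omega|^{2q}\le2n^3(8q\mu)^{2q}$. Markov's inequality and Eq.~(\ref{eq:par}) bound the failure probability by $2n^3(8q\theta^2)^{2q}\le2n^{-17}$. The linear case needs only one application of Eq.~(\ref{eq:nck}).
\end{proof}

We can now show that each block of columns of $W$ is a trace estimator in operator norm.

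\begin{lemma}\label{lem:block}
For a contraction $C\in\M_n$, with probability at least $1-n^{-15}$, every block of $W^\dg(C-\tau(C)I)W$ has norm at most $\theta^9$.
\end{lemma}

\begin{proof}
For a single layer,
\[
(V^\dg CV)_{cc'}=\sum_{a,a'}\sigma_a\sigma_{a'}F_{ac}F_{a'c'}P_a^\dg C_{aa'}P_{a'} .
\]
By Lemma \ref{lem:samp}, the terms with $a=a'$ sum to $\sum_aF_{ac}F_{ac'}\tau(C_{aa})I$ up to an error $\theta^{24}$. For the remaining terms take $Y_a=F_{ac}P_a$ and $Y'_a=F_{ac'}P_a$, which have norm $L^{-1/2}$. Since $\sum_{a'}\tau(C_{aa'}^\dg C_{aa'})=\tau((CC^\dg)_{aa})\le1$, Lemma \ref{lem:samp} also gives
\[
\Big\|\frac1L\sum_{a'}P_{a'}^\dg C_{aa'}^\dg C_{aa'}P_{a'}\Big\|\le\frac1L+\theta^{24}\le2\theta^{24}.
\]
Conditionally on the Pauli sequence, Lemma \ref{lem:chaos} applies with $\mu=\sqrt2\,\theta^{12}$. As $L=n^{o(1)}$, a union bound shows that with probability at least $1-n^{-16}$, for all $c$ and $c'$,
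\begin{equation}\label{eq:layer}
\Big\|(V^\dg CV)_{cc'}-\sum_aF_{ac}F_{ac'}\tau(C_{aa})I\Big\|\le2\theta^{10}.
\end{equation}
Taking $c=c'$ shows that each diagonal block of $V_1^\dg CV_1$ has normalised trace within $2\theta^{10}$ of $\tau(C)$. Now apply Eq.~(\ref{eq:layer}) to $V_2$ and this matrix. Since $\sum_aF_{ac}F_{ac'}=\delta_{cc'}$ and $\sum_a|F_{ac}F_{ac'}|=1$, the total error is at most $4\theta^{10}\le\theta^9$.
\end{proof}

\subsection{Analysis of a single reflection}

A reflection $R$ at scale $L$ has two properties. It behaves freely in norm on small subspaces, and it behaves freely in trace on the whole space. We will use the first property at scale $L_2$ and the second at scale $L_1$.

\begin{lemma}\label{lem:small}
Let $Q$ be a projection of rank at most $n/L$ and let $C$ be a contraction. With probability at least $1-n^{-10}$,
\[
\|QRQ\|\le\theta,\qquad\|Q(RCR-\tau(C)I)Q\|\le\theta .
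\]
\end{lemma}

\begin{proof}
Condition on a $W$ for which Lemma \ref{lem:block} holds for both $Q$ and $C$. The block rows of $Y=W^\dg Q$ satisfy $\|Y_a\|^2=\|(W^\dg QW)_{aa}\|\le1/L+\theta^9\le\theta^8$. The linear case of Lemma \ref{lem:chaos}, with $\mu=\theta^4$, bounds $QRQ=\sum_a\sigma_aY_a^\dg ZY_a$ by $\theta^2$.

Next let $\hat C=\frac12(I\otimes Z)W^\dg(C-\tau(C)I)W(I\otimes Z)$. This is a contraction whose blocks have norm at most $\theta^9/2$. Since $R^2=I$,
\[
Q(RCR-\tau(C)I)Q=2\sum_{a,a'}\sigma_a\sigma_{a'}Y_a^\dg\hat C_{aa'}Y_{a'} .
\]
The terms with $a=a'$ contribute at most $\theta^9$. The others contribute at most $2\theta^2$, by Lemma \ref{lem:chaos} with $\mu=\theta^4$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $1\le r\le q$, and let $C_1,\ldots,C_r$ be contractions with $|\tau(C_i)|\le\delta$ for $i<r$. Then
\[
\E\,|\tau(RC_1RC_2\cdots RC_r)|\le r^{2r}(\theta+\delta).
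\]
\end{lemma}

\begin{proof}
Put $\Sigma=\sum_a\sigma_a\Pi_a$ and $\tilde C_i=(I\otimes Z)W^\dg C_iW$. The trace in question is $\zeta=\tau(\Sigma\tilde C_1\cdots\Sigma\tilde C_r)$. Outside an event of probability $rn^{-15}$, every block of $\tilde C_1,\ldots,\tilde C_{r-1}$ has norm at most $\beta=\theta^9+\delta$. Fix such a $W$. The mean and variance of $\zeta$ are the same as for independent signs. Changing one sign changes $\zeta$ by at most $2r/L$, so the Efron--Stein inequality bounds the variance by $r^2/L$.

For the mean, the moment-cumulant formula gives
\[
\E\zeta=\sum_\pi\kappa_\pi S_\pi,\qquad S_\pi=\sum_{(a_i)}\tau(\Pi_{a_1}\tilde C_1\cdots\Pi_{a_r}\tilde C_r).
\]
Here $\pi$ runs over partitions of $\{1,\ldots,r\}$ without singletons, and the inner sum runs over sequences which are constant on each part of $\pi$. The coefficient $\kappa_\pi$ is a product of cumulants of a uniform sign. The $j$th such cumulant is bounded by the number of ordered partitions of a $j$-element set, and hence by $j^j$. Thus $\sum_\pi|\kappa_\pi|\le r^{2r}$.

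We claim that $|S_\pi|\le\beta$. For each pair of consecutive elements of a part, draw an independent matrix $\sum_a\omega_a\Pi_a$ with independent uniform signs $\omega_a$, and attach it to both elements. Let $\Delta_i$ be the product of the matrices attached to $i$. Then $S_\pi=\E\,\tau(\Delta_1\tilde C_1\cdots\Delta_r\tilde C_r)$.

Choose such a pair $i<i'$ with $i'-i$ minimal. The positions strictly between $i$ and $i'$ lie in distinct parts, none of which contains $i$, so their matrices $\Delta$ are independent and uniform. Averaging over the matrix attached to the chosen pair replaces $K=\tilde C_i\Delta_{i+1}\cdots\Delta_{i'-1}\tilde C_{i'-1}$ by $\sum_a\Pi_aK\Pi_a$. All other factors are contractions, so
\[
|S_\pi|^2\le\E\Big\|\sum_a\Pi_aK\Pi_a\Big\|_2^2=\sum_{a_i,\ldots,a_{i'-1}}\big\|\Pi_{a_i}\tilde C_i\Pi_{a_{i+1}}\cdots\Pi_{a_{i'-1}}\tilde C_{i'-1}\Pi_{a_i}\big\|_2^2 .
\]
Because $i'-1<r$, the last block $\Pi_{a_{i'-1}}\tilde C_{i'-1}\Pi_{a_i}$ has norm at most $\beta$. After removing it we sum over the indices from right to left, using $\sum_a\|T\tilde C\Pi_a\|_2^2\le\|T\|_2^2$, and obtain at most $1$. This proves the claim. Altogether $\E|\zeta|\le r^{2r}(\theta^9+\delta)+rL^{-1/2}+rn^{-15}$, which gives the lemma.
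\end{proof}

\subsection{Analysis of moments}

Let $h_1,\ldots,h_J$ be reflections of trace zero which are free from each other and from $\M_n$. A \emph{word} of length $r$ is an expression $w=C_0H_{j_1}C_1\cdots H_{j_r}C_r$, where the $C_i$ are deterministic contractions. We write $w(h)$ for the same expression with $h_j$ in place of $H_j$. Put $p=\lceil\log^{3/2}m\rceil$.

\begin{lemma}\label{lem:word}
For fixed $J$ and large $n$, every word of length at most $2p$ satisfies
\[
\E\,|\tau(w)-\tau(w(h))|\le\theta_1^{1/2}=2^{-\Omega(\log^2m)}.
\]
\end{lemma}

\begin{proof}
Call a position $0<i<r$ \emph{bad} if $j_i=j_{i+1}$ and $\tau(C_i)\ne0$, and call a word \emph{reduced} if it has no bad position. At a bad position write $C_i=\tau(C_i)I+2C_i'$, where $C_i'$ is a contraction of trace zero, and cancel $H_{j_i}^2=I$ in the first term. In both terms, the length plus the number of bad positions decreases. Hence $w$ is a combination of reduced words whose coefficients have total modulus at most $9^r$. The same identity holds for $w(h)$. Words of length zero agree in the two models, and reduced words of positive length have trace zero in the free model.

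Let $\delta_d$ be the supremum of $\E|\tau(w)|$ over reduced words of length between $1$ and $2p$ which use at most $d$ distinct indices, and put $\delta_0=0$. Choose an index $j$ which occurs in such a word, and write $w=E_0H_jE_1\cdots H_jE_{r'}$, where the $E_i$ do not involve $H_j$. For $0<i<r'$, the factor $E_i$ is either a deterministic matrix of trace zero or a reduced word of positive length in the other indices. Substitute $H_j=R_j'R_j''R_j'$ and condition on everything except $R_j'$. Lemma \ref{lem:trace} applies to the matrices $R_j'',E_1,R_j'',\ldots,R_j'',E_{r'}E_0$, and $\tau(R_j'')=0$. Therefore
\[
\delta_d\le(4p)^{8p}(\theta_1+2p\,\delta_{d-1}).
\]
It follows that $9^{2p}\delta_J\le2^{O(Jp\log p)}\theta_1$. The lemma follows because $p\log p=o(\log^2m)$.
\end{proof}

Sums of the $h_j$ are close to semicircular in norm. By (F3), the distribution function $F_d$ of $(d-1)^{-1/2}\sum_{i\le d}h_i$ is continuous and within $O(1/d)$ of $F_{\rm sc}$. The inverse of $F_{\rm sc}$ on $[0,1]$ is H\"older continuous with exponent $2/3$. Applying $F_{\rm sc}^{-1}\circ F_d$ to the sum thus gives a semicircular element free from $\M_n$, at distance $O(d^{-2/3})$ from it. For any set $S$ of $J-1$ or $J$ indices, we may therefore realise $s$ in such a way that
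\begin{equation}\label{eq:couple}
\Big\|s-J^{-1/2}\sum_{i\in S}h_i\Big\|=O(J^{-2/3}).
\end{equation}

\subsection{Analysis of outliers}

The next proposition is the central step. It is a leave-one-out argument, applied to a single vector and a constant number of summands.

\begin{proposition}\label{prop:inv}
There is an absolute constant $c$ with the following property. Fix $\kappa\ge1$, $J\ge c\kappa^{10}$, $k\ge1$ and $\alpha\ge0$. Let $A\in\M_k\otimes\M_n$ and $b\in\M_k$ be Hermitian, with $\|A\|\le\alpha$ and $\|b\|\le1$. If $\X=A+b\otimes s$ satisfies $\|\X^{-1}\|\le\kappa$, then with high probability $X=A+b\otimes H$ satisfies $\|X^{-1}\|\le J$.
\end{proposition}

\begin{proof}
Put $t=J^{-1/2}$, $D_j=b\otimes H_j$ and $X_j=X-tD_j$, so that $X_j$ is independent of $H_j$. Terms written $O(\cdot)$ have absolute constants, except in exponents.

\emph{The test matrix.} Let $G=\cE[\X^{-1}]$, $g=\cT(\X^{-1})$ and $g_2=\cT(\X^{-2})$, and define
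\[
C=(I+bg_2b)G,\qquad\|C\|\le2\kappa^3 .
\]
By (F2), $G(A-bgb)=I$. Differentiating (F2) at $z=0$ gives $\cE[\X^{-2}]=G(I+bg_2b)G=GC$. Hence
\begin{equation}\label{eq:test}
C(A-bgb)-bg_2b=I,\qquad\cT(\X^{-1}C)=\cT(GC)=g_2 .
\end{equation}

\emph{The bulk of $X_j$.} Let $\X_j=A+t\sum_{i\ne j}b\otimes h_i$. By Eq.~(\ref{eq:couple}), $\|\X_j-\X\|=O(t)$. For $c$ large, $\X_j$ therefore has no spectrum in $(-\frac3{4\kappa},\frac3{4\kappa})$, and $\|\X_j^{-1}-\X^{-1}\|=O(\kappa^2t)$.

Let $\mathcal{V}_j$ be the span of the eigenvectors of $X_j$ with eigenvalues in $(-\frac1{2\kappa},\frac1{2\kappa})$. Both $X_j$ and $\X_j$ have norm at most $\Lambda=\alpha+\sqrt J$. The normalised trace of $(\Lambda^2-X_j^2)^p$ is a combination of traces of words of length at most $2p$, with coefficients of total modulus $2^{O(p)}$. Lemma \ref{lem:word} gives
\[
\frac{\E\dim\mathcal{V}_j}{kn}\le\frac{\big(\Lambda^2-\frac9{16\kappa^2}\big)^p+2^{O(p)}\theta_1^{1/2}}{\big(\Lambda^2-\frac1{4\kappa^2}\big)^p}=2^{-\Omega(p)} .
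\]
The right side decays faster than every power of $m$, while $L_2\le2m^{1/\gamma}$. So with high probability
\begin{equation}\label{eq:rank}
2k\dim\mathcal{V}_j\le n/L_2 .
\end{equation}

Define $\varphi(y)=y/\max\{y^2,(2\kappa)^{-2}\}$ and $\Phi_j=\varphi(X_j)$. Then $\|\Phi_j\|\le2\kappa$ and $\varphi(\X_j)=\X_j^{-1}$. Approximate $\varphi$ to within $t$ on $[-\Lambda,\Lambda]$ by a fixed polynomial, and apply Lemma \ref{lem:word} to its terms. Together with Eq.~(\ref{eq:test}), this shows that with high probability
\begin{equation}\label{eq:bulk}
\|\cT(\Phi_j)-g\|=O(\kappa^2t),\qquad\|\cT(\Phi_jC)-g_2\|=O(\kappa^5t).
\end{equation}

\emph{The action of $H_j$ on $\mathcal{V}_j$.} Let $Q_j$ project onto the smallest subspace of $\mathbb{C}^n$ whose tensor product with $\mathbb{C}^k$ contains $\mathcal{V}_j+C^\dg\mathcal{V}_j$. By Eq.~(\ref{eq:rank}) its rank is at most $n/L_2$. Condition on everything except $R_j''$. Apply Lemma \ref{lem:small} to $R_j''$, to the projection $R_j'Q_jR_j'$, and to each of the $2k^2$ entries of $\Phi_j$ and $\Phi_jC$ in $\M_n$, conjugated by $R_j'$ and rescaled. Since $\theta_2\to0$, with high probability
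\begin{equation}\label{eq:iso}
\|Q_jD_jQ_j\|\le t^2,\qquad\|Q_j(D_jTD_j-b\cT(T)b)Q_j\|\le t^2\quad\text{for }T\in\{\Phi_j,\Phi_jC\},
\end{equation}
where $Q_j$ stands for $I_k\otimes Q_j$.

\emph{The contradiction.} Assume Eqs.~(\ref{eq:bulk}) and (\ref{eq:iso}) for all $j$, and suppose that a unit vector $\x$ has $\|X\x\|\le t^2$. Put $\z_j=(I-\Phi_jX_j)\x$. This vector lies in $\mathcal{V}_j$ and has norm at most $1$. We have $\x-\z_j=\Phi_j(X\x-tD_j\x)$, and so $\|\x-\z_j\|\le4\kappa t$. Substituting this bound back into the same identity gives
\[
\x=\z_j-t\Phi_jD_j\z_j+O(\kappa^2t^2).
\]
It follows that
\[
\x^\dg CD_j\x=\z_j^\dg CD_j\z_j-t\,\z_j^\dg CD_j\Phi_jD_j\z_j-t\,\z_j^\dg D_j\Phi_jCD_j\z_j+O(\kappa^5t^2).
\]
Both $\z_j$ and $C^\dg\z_j$ lie in the range of $Q_j$, so Eq.~(\ref{eq:iso}) applies to each of the three terms. We then use Eq.~(\ref{eq:bulk}), and replace $\z_j$ by $\x$, to obtain
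\[
\x^\dg CD_j\x=-t\,\x^\dg(C\,bgb+bg_2b)\x+O(\kappa^5t^2).
\]
Multiply by $t$, sum over the $t^{-2}$ values of $j$, and add $\x^\dg CA\x$. By Eq.~(\ref{eq:test}),
\[
\x^\dg CX\x=\x^\dg\big(C(A-bgb)-bg_2b\big)\x+O(\kappa^5t)=1+O(\kappa^5t).
\]
The left side has modulus at most $2\kappa^3t^2$. For $c$ large this is impossible, so no such $\x$ exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Every eigenvalue of $A+b\otimes H$ has modulus at most $1+\sqrt J$. Among the points of this interval at distance at least $\epsilon$ from $\spec(A+b\otimes s)$, choose a $1/(2J)$-dense subset of size $O(J^{3/2})$. Apply Proposition \ref{prop:inv} to $A-\lambda$, with $\kappa=1/\epsilon$, for each $\lambda$ in the subset.
\end{proof}

\subsection{Analysis of polynomials}\label{sec:poly}

We now prove Theorem \ref{thm:main}, beginning with the statement for $H$ when $n$ is a power of two. The claim about traces follows from Lemma \ref{lem:word} and Eq.~(\ref{eq:couple}). For norms we may replace $f$ by $f^\dg f$, and so assume that it is positive. We write $c_f$ for constants which depend only on $f$.

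\emph{Linearisation.} We use the Schur complement form of the linearisation trick \cite{ht,and}. A monomial is the corner entry of $(I-\cN)^{-1}$, where $\cN$ carries its letters on the superdiagonal. Taking direct sums, we can write $f=2v_1^\dg(I-\cN)^{-1}v_2$, where $v_1,v_2$ are scalar vectors and $\cN$ is strictly upper triangular with letters or zeros as entries. Since $f=f^\dg$, the Hermitian matrix
\[
\cL_\lambda=\begin{pmatrix}\lambda&v_1^\dg&v_2^\dg\\v_1&0&I-\cN^\dg\\v_2&I-\cN&0\end{pmatrix}
\]
has Schur complement $\lambda-f$. Its lower right block has a polynomial inverse. Hence $\cL_\lambda$ is invertible exactly when $\lambda-f$ is, and
\begin{equation}\label{eq:schur}
\|(\lambda-f)^{-1}\|\le\|\cL_\lambda^{-1}\|\le c_f\big(1+\|(\lambda-f)^{-1}\|\big).
\end{equation}
The second inequality holds whenever all letters have norm at most $3$. Dividing $\cL_\lambda$ by a constant $c_f\ge1$, which preserves Eq.~(\ref{eq:schur}), puts it in the form $A_\lambda+b\otimes H$ with $\|b\|\le1$.

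\emph{Upper bound.} If $\lambda\ge\|f(s,B)\|+\epsilon$, then the free version of $\cL_\lambda$ has an inverse of norm at most $\kappa=c_f(1+1/\epsilon)$. For $J\ge c\kappa^{10}$, Proposition \ref{prop:inv} and Eq.~(\ref{eq:schur}) show that with high probability $f(H,B)$ has no eigenvalue at distance less than $1/J$ from $\lambda$. Since $\|f(H,B)\|$ is always bounded in terms of $f$ and $J$, a bounded number of values of $\lambda$ gives
\begin{equation}\label{eq:upper}
\|f(H,B)\|\le\|f(s,B)\|+\epsilon .
\end{equation}
In particular, $\|H\|\le3$ with high probability once $J$ is large.

\emph{Matrix elements.} Let $w$ be a fixed monomial of degree $d$ in its first variable, and let $\v,\v'$ be unit vectors. Substitute $s=\ell+\ell^\dg$ and reduce using (F1). This writes $w(s,B)-\cE w(s,B)$ as a sum of at most $2^d$ contractions. Each is a product of contractions which begins with $C\ell$ or ends with $\ell^\dg C$, for some $C\in\M_n$. Since $\|\v\v^\dg C\ell\|^2=\tau(C^\dg\v\v^\dg C)\le1/n$, we get
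\[
\|\v\v^\dg(w(s,B)-\cE w(s,B))\v'\v'^\dg\|\le2^dn^{-1/2}.
\]
The expression inside the norm is a fixed polynomial in $s$, $B$, and the contractions $\v\v^\dg$, $\v'\v'^\dg$ and $2^{-d}\cE w(s,B)$. Equation~(\ref{eq:upper}) applies to it. Thus, for any $\epsilon'>0$ and $J$ large in terms of $w$ and $\epsilon'$, with high probability
\begin{equation}\label{eq:elem}
|\v^\dg w(H,B)\v'-\v^\dg\cE[w(s,B)]\v'|\le\epsilon' .
\end{equation}

\emph{Lower bound.} Take $\lambda=\|f(s,B)\|$, so that $\X=A_\lambda+b\otimes s$ is not invertible. For $\eta>0$ put $K=\|\cE[(\X^2+\eta^2)^{-1}]\|$. We first show that $K$ is large when $\eta$ is small, using a factorisation in the spirit of Lehner \cite{leh}.

Let $G=G(i\eta)$, $g=g(i\eta)$ and $y=I+\eta^{-1}b(\mathrm{Im}\,g)b$. Since $K=\|\mathrm{Im}\,G\|/\eta$, we have $I\le y\le(1+K)I$. By (F1) and (F2),
\[
\X-i\eta=(1+b\ell^\dg G)\,G^{-1}(1+Gb\ell),\qquad\mathrm{Im}\,G=\eta\,G^\dg yG=\eta\,GyG^\dg .
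\]
The second identity gives $\|G\|^2\le K$. For $T=Gb\ell$ and for $T=G^\dg b\ell$, it also gives $T^\dg yT=y-I\le\frac K{1+K}\,y$. Hence $\|y^{1/2}Ty^{-1/2}\|\le1-\frac1{2(1+K)}$, and so $\|(1+T)^{-1}\|\le2(1+K)^{3/2}$. The factorisation now yields
\[
\eta^{-1}=\|(\X-i\eta)^{-1}\|\le4(1+K)^{7/2}.
\]

Choose a unit vector $\v$ with $\v^\dg\cE[(\X^2+\eta^2)^{-1}]\v=K$, and let $X=A_\lambda+b\otimes H$. When $\|H\|\le3$, the spectra of $X$ and $\X$ lie in $[-c_f,c_f]$. Approximate $1/(x^2+\eta^2)$ to within $1$ on this interval by a polynomial in $x$, and apply Eq.~(\ref{eq:elem}) to its finitely many terms. For $J$ large in terms of $f$ and $\eta$, with high probability $\v^\dg(X^2+\eta^2)^{-1}\v\ge K-3$. So either $X$ is singular or $\|X^{-1}\|^2\ge K-3$. If $\eta$ is small in terms of $f$ and $\epsilon$, Eq.~(\ref{eq:schur}) forces $f(H,B)$ to have an eigenvalue within $\epsilon$ of $\lambda$. This proves $\|f(H,B)\|\ge\|f(s,B)\|-\epsilon$.

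\emph{General dimension.} Let $E\in\M_{n'}$ project onto the first $n$ coordinates. The matrix $f(H,B)\oplus0$ is a polynomial, depending only on $f$, in the $n'$-dimensional matrix $H$ and the contractions $E$, $\sqrt{n'/(2n)}\,E$ and $B_i\oplus0$. The result just proved applies to it. In the corner cut out by $E$, the element $\sqrt{n'/n}\,E\ell E$ satisfies (F1) for $\M_n$. The free model of this polynomial therefore has the same norm as $f(s,B)$, and the same trace up to the factor $n/n'$.

\emph{The unitary.} With high probability $\|H\|\le3$. Approximating $\psi$ uniformly on $[-3,3]$ by a polynomial reduces the claim for $U=\psi(H)$ and $u=\psi(s)$ to the claim for $H$ and $s$. This completes the proof of Theorem \ref{thm:main}. \qed

\section{Applications}\label{sec:app}

We first return to trace estimation. For Hermitian $A$, write $A_0=A-\tau(A)I$. A single MUB probe has standard deviation $\sqrt{n/(n+1)}\,\|A_0\|_F$, where $\|\cdot\|_F$ is the Frobenius norm \cite{forf}. With the same order of randomness we can control all probes in a subspace of proportional dimension, including probes chosen with knowledge of $A$.

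\begin{corollary}
Fix an integer $T\ge2$ and $\epsilon>0$, and let $d=n/T$. There is an explicit random subspace of dimension $\lfloor d\rfloor$, sampled from $O_\epsilon(\log n)$ bits, with the following property. For each Hermitian $A$, with high probability every unit vector $\x$ in the subspace satisfies
\[
|n\,\x^\dg A\x-\Tr(A)|\le2\sqrt d\,\|A_0\|_F+(d+\epsilon n)\|A_0\| .
\]
\end{corollary}

\begin{proof}
Take the range of $U\Pi$, where $\Pi$ is a fixed projection of rank $\lfloor d\rfloor$. Apply Theorem \ref{thm:main} to $\Pi U^\dg A_0U\Pi/\|A_0\|$. In the free model the norm can only grow if $u\Pi u^\dg$ is enlarged to a projection of trace exactly $1/T$, still free from $A_0$. The compression of $A_0$ by such a projection is distributed as the average of $T$ free copies of $A_0$ \cite{ns}. Free self-adjoint elements of trace zero satisfy $\|\sum_ia_i\|\le\max_i\|a_i\|+2(\sum_i\|a_i\|_2^2)^{1/2}$ \cite{voi86}. The free norm of the compression is thus at most $\|A_0\|/T+2\|A_0\|_2/\sqrt T$, and we multiply by $n$.
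\end{proof}

The same rotation embeds subspaces of proportional dimension with the sharp constants of a Haar random projection.

\begin{corollary}\label{cor:ose}
Fix $\epsilon>0$ and let $J$ be large in terms of $\epsilon$. Let $\Pi$ be a projection of rank $\beta n$ and let $\mathcal{V}$ be a subspace of dimension $\alpha n$, where $0<\alpha\le\beta$ and $\alpha+\beta\le1$. With high probability, every unit vector $\x\in\mathcal{V}$ satisfies
\[
\lambda_--\epsilon\le\|\Pi U\x\|^2\le\lambda_++\epsilon,
\]
where $\lambda_\pm$ are as in {\rm(F4)}.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to $B_1(U^\dg B_2U-B_3)B_1$. Here $B_1$ projects onto $\mathcal{V}$, $B_2=\Pi$ and $B_3=\frac12(\lambda_++\lambda_-)I$. By (F4) the free norm is $\frac12(\lambda_+-\lambda_-)$.
\end{proof}

Finally we recover the theorems of \cite{male,cm} in their usual asymptotic form. A sequence of tuples converges strongly if the traces and norms of all polynomials converge.

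\begin{corollary}
Let $\omega(n)\to\infty$ arbitrarily slowly. There are random unitaries $U_n$, sampled from $O(\omega(n)\log n)$ bits, with the following property. Whenever deterministic contractions $B^{(n)}$ converge strongly to a tuple $B^\infty$, the tuple $(U_n,B^{(n)})$ converges strongly in probability to $(u,B^\infty)$, where $u$ is a Haar unitary free from $B^\infty$.
\end{corollary}

\begin{proof}
Let $J=J(n)\le\max\{4,\omega(n)\}$ tend to infinity slowly enough. Theorem \ref{thm:main} is uniform in $B$, so a diagonal argument over polynomials with rational coefficients shows that the norms and traces of $f(U_n,B^{(n)})$ and $f(u,B^{(n)})$ differ by $o(1)$ in probability. Strong convergence is preserved by reduced free products \cite{skou}, so $(u,B^{(n)})$ converges strongly to $(u,B^\infty)$.
\end{proof}

These results are asymptotic. The dimension at which our estimates take effect is far beyond numerical experiment, and the failure probability we prove is not as small as $1/n$. The error in Corollary \ref{cor:ose} is additive, so it gives an embedding of optimal dimension only when $\dim\mathcal{V}$ is proportional to $n$. We leave open whether $O(\log n)$ bits suffice for subspaces of every dimension.

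\begin{thebibliography}{99}

\bibitem{hutch} M. F. Hutchinson, Commun. Stat. Simul. Comput. \textbf{18}, 1059 (1989).

\bibitem{avron} H. Avron and S. Toledo, J. ACM \textbf{58}, 8 (2011).

\bibitem{mt} P.-G. Martinsson and J. A. Tropp, Acta Numerica \textbf{29}, 403 (2020).

\bibitem{forf} J. K. Fitzsimons, M. A. Osborne, S. J. Roberts, and J. F. Fitzsimons, \emph{Improved stochastic trace estimation using mutually unbiased bases}, arXiv:1608.00117 (2016).

\bibitem{voi91} D. Voiculescu, Invent. Math. \textbf{104}, 201 (1991).

\bibitem{ht} U. Haagerup and S. Thorbj{\o}rnsen, Ann. of Math. \textbf{162}, 711 (2005).

\bibitem{male} C. Male, Probab. Theory Relat. Fields \textbf{154}, 477 (2012).

\bibitem{cm} B. Collins and C. Male, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{47}, 147 (2014).

\bibitem{af} G. W. Anderson and B. Farrell, Adv. Math. \textbf{255}, 381 (2014).

\bibitem{bbvh} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Invent. Math. \textbf{234}, 419 (2023).

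\bibitem{bvh} T. Brailovskaya and R. van Handel, Geom. Funct. Anal. \textbf{34}, 1734 (2024).

\bibitem{osp} R. O'Donnell, R. A. Servedio, and P. Paredes, \emph{Explicit orthogonal and unitary designs}, in Proc. FOCS (2023).

\bibitem{mds} M. Magee and M. de la Salle, \emph{Strong asymptotic freeness of Haar unitaries in quasi-exponential dimensional representations}, arXiv:2409.03626 (2024).

\bibitem{ow} R. O'Donnell and X. Wu, \emph{Explicit near-fully X-Ramanujan graphs}, in Proc. FOCS (2020).

\bibitem{wlz} R. Wang, L. C. Lau, and H. Zhou, \emph{Derandomizing matrix concentration inequalities from free probability}, arXiv:2601.08111 (2026).

\bibitem{ns} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability} (Cambridge University Press, 2006).

\bibitem{ms} J. A. Mingo and R. Speicher, \emph{Free Probability and Random Matrices} (Springer, 2017).

\bibitem{shl} D. Shlyakhtenko, J. Funct. Anal. \textbf{166}, 1 (1999).

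\bibitem{buch} A. Buchholz, Bull. Pol. Acad. Sci. Math. \textbf{53}, 315 (2005).

\bibitem{bt} A. Ben-Aroya and A. Ta-Shma, Theor. Comput. Sci. \textbf{419}, 17 (2012). Numbering as in arXiv:1004.3737.

\bibitem{cw} K. Cheng and R. Wu, \emph{Matrix samplers and quantum-proof extractors: their correspondence and almost-optimal constructions}, arXiv:2610.37122 (2026).

\bibitem{hp} U. Haagerup and G. Pisier, Duke Math. J. \textbf{71}, 889 (1993).

\bibitem{and} G. W. Anderson, Ann. Probab. \textbf{41}, 2103 (2013).

\bibitem{leh} F. Lehner, Amer. J. Math. \textbf{121}, 453 (1999).

\bibitem{voi86} D. Voiculescu, J. Funct. Anal. \textbf{66}, 323 (1986).

\bibitem{skou} P. Skoufranis, J. Reine Angew. Math. \textbf{700}, 129 (2015).

\end{thebibliography}

\end{document}
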